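# SHARP SENSITIVITY AND GRID-ERROR BOUNDS FOR STOCHASTIC SEQUENTIAL ASSIGNMENT WITH A THRESHOLD CRITERION

Claude

*Autonomous unpublished manuscript*

In the target-dependent stochastic sequential assignment problem, $n$ i.i.d. non-negative tasks are assigned on arrival to workers with values $p_1\ge\dots\ge p_n>0$. The aim is to minimize the probability that the total reward does not exceed a target. For task densities bounded by $M$, Baharian and Jacobson showed that this minimal probability is $(M/p_n)$-Lipschitz in the target, and deduced an error bound for a grid method. This paper determines how far both results can be improved. For every worker vector, the worst-case Lipschitz constant lies between $1/10$ and $6$ times $Mn/(\sum_{i,j}\min\{i,j\}p_ip_j)^{1/2}$. The best bound depending only on $n$, $M$, and $p_n$ is found exactly. So is the largest possible jump when no atom of the task distribution exceeds $1/r$, for integer $r\ge2$. Finally, for uniform grids with step interpolation, the error bound given by the true Lipschitz constant is asymptotically tight within a factor of two on every instance with a bounded density and $n\ge 2$.

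## 1. INTRODUCTION

In the stochastic sequential assignment problem of Derman, Lieberman, and Ross [7], tasks with i.i.d. values $X_1,\dots,X_n\ge0$ arrive one at a time. Each must be given at once to one of $n$ workers, who cannot be used again. The workers have values $P=(p_1,\dots,p_n)$, indexed so that $p_1\ge\dots\ge p_n>0$, and a task of value $x$ earns $p_ix$ with worker $i$. Baharian and Jacobson [1] introduced the target-dependent version (TSSAP), whose optimal value is

$$v_P(t)=\inf_\phi \Pr\{R^\phi\le t\},$$

where $R^\phi$ is the total reward under policy $\phi$. They later studied its long-run average form [2].

The quantitative results of [1] describe how fast the optimal value can change with $t$. If the task density is at most $M$, then $v_P$ has Lipschitz constant at most $M/p_n$ [1, Theorem 5.4]. Hence the Grid Method (GM) of Boda et al. [4], with $m$ equal cells on $[0,\tau]$, has error at most $(n-1)M\tau/(p_nm)$ [1, proof of Proposition 5.7]. For discrete tasks, a jump that the grid misses causes an error at least as large as the jump [1, (4.10)], but the size of the jumps is not estimated. No sharper bounds for the TSSAP appear to have been published.

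For sums with fixed coefficients, such questions are classical. Erdős [8], Leader and Radcliffe [12], and Juškevičius [11] give sharp bounds on atoms and on the mass of short intervals. Rogozin [13] shows that, among summands with bounded densities, uniform ones maximize the largest density of the sum. Together with Ball's cube-slicing theorem, this bounds the density of $\sum p_iX_i$ by $\sqrt2M/(\sum p_i^2)^{1/2}$; see Rudelson and Vershynin [14].

These theorems do not apply to the TSSAP, since the coefficients are chosen adaptively and a different policy is used for each target. Gurel-Gurevich, Peres, and Zeitouni [9] show that control can destroy the usual anti-concentration of a random walk, and Section 2 shows that an assignment policy can do the same.

This paper makes three contributions. First, it shows that the bounds of Erdős and Rogozin, when expressed through the smallest coefficient, nevertheless hold for $v_P$ with the same constants. If all atoms are at most $1/2$, for example, every jump of $v_P$ is at most $\binom n{\lfloor n/2\rfloor}2^{-n}$. For densities bounded by $M$, the constant $M/p_n$ can be replaced by $b_nM/p_n$, where $b_n\sim\sqrt{6/(\pi n)}$ is explicit and cannot be lowered.

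Second, it finds the worst-case Lipschitz constant for each worker vector, up to an absolute factor. Define

$$G_j=\sum_{i=j}^np_i,\qquad N(P)=\Big(\sum_{j=1}^nG_j^2\Big)^{1/2}=\Big(\sum_{i,j=1}^n\min\{i,j\}\,p_ip_j\Big)^{1/2}.$$

Let $\Lambda(P,M)$ be the supremum of the Lipschitz constant of $v_P$ over task densities bounded by $M$. The main result is

$$\frac{M(n+1)}{10\,N(P)}\le\Lambda(P,M)\le\frac{6Mn}{N(P)}.\tag{1.1}$$

Thus the relevant quantity is neither the smallest worker value nor the Euclidean norm of $P$.

Third, it proves matching lower bounds for the GM with a uniform grid and step interpolation. For $n\ge3$, $\tau\ge2G_1/M$, and every $P$, the number of cells needed to guarantee error at most $1/10$ for all densities bounded by $M$ is of order $n^2M\tau/N(P)$. Moreover, for $n\ge2$ and every bounded density, the order of convergence is exactly one unless $v_P$ vanishes on $[0,\tau]$.

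Section 2 gives examples, and Section 3 sets up the model. Section 4 proves the exact bounds, and Section 5 proves (1.1). Section 6 treats the GM and transfers the results to the value function conditioned on the first task, which is the form used in [1]. Section 7 lists open questions.

## 2. ILLUSTRATIVE EXAMPLES

Throughout, $\asymp$ denotes equality up to constant factors. In the aviation security example of [1], there are $c$ selectee slots with security level $L_{\rm S}$, and the other $n-c$ passengers receive level $L_{\rm NS}\in(0,L_{\rm S}]$. Here $N(P)\asymp L_{\rm S}c^{3/2}+L_{\rm NS}n^{3/2}$. The table compares (1.1) with the earlier bound for this and other worker vectors, with $M=1$. The implied constants may depend on $a$.

| Worker values | Bound in [1] | Order of $\Lambda(P,1)$ |
|---|---|---|
| Two security levels | $1/L_{\rm NS}$ | $n/(L_{\rm S}c^{3/2}+L_{\rm NS}n^{3/2})$ |
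| $p_i=i^{-a}$, $0\le a<3/2$ | $n^a$ | $n^{a-1/2}$ |
| $p_i=i^{-3/2}$ | $n^{3/2}$ | $n/\sqrt{\log n}$ |
| $p_i=i^{-a}$, $a>3/2$ | $n^a$ | $n$ |
| $p_i=2^{-i}$ | $2^n$ | $n$ |

Two further examples, both with tasks uniform on $[0,1]$, show the effect of adaptivity. Let $P=(1,\epsilon,\dots,\epsilon)$. As $\epsilon\to0$, $v_P(t)$ tends to $t^n$ on $[0,1]$, a function with Lipschitz constant $n$. Any fixed order of the workers gives a reward density at most one. Hence the bound in terms of the Euclidean norm fails for $v_P$.

Conversely, a single policy can be much more concentrated than $v_P$. Let $n=4k$, with $k$ strong workers of value $1$ and $3k$ weak workers of value $n^{-2}$. Let $Z$ be the sum of $x-1/2$ over the tasks given to strong workers so far. Use the following policy.

- While at least two strong workers remain, give task $x$ to one of them if $|Z+x-1/2|\le1/4$. This has conditional probability $1/2$.
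- Give task $x$ to the last strong worker if $|Z+x-1/2|\le1/(2n)$. This has conditional probability $1/n$.
- Give other tasks to weak workers whenever possible.

With probability tending to one, the first phase ends by stage $3k$. The second phase then succeeds with probability at least $1-e^{-1/4}>1/5$. For large $n$, the reward therefore lies in a fixed interval of length $2/n$ with probability at least $1/5$. Its distribution function has Lipschitz constant at least $n/10$, whereas (1.1) gives $O(n^{-1/2})$ for $v_P$. So (1.1) cannot be obtained from a bound valid for all policies.

## 3. MODEL DESCRIPTION

Let $X$ be a generic task with distribution function $F$. Policies are Borel functions of the observed history. Write $P-k$ for the vector obtained by deleting $p_k$ from $P$. The optimality equations [1,15] are $v_\emptyset(t)=I_{\{t\ge0\}}$ and

$$V_n(x,P,t)=\min_{1\le k\le n}v_{P-k}(t-p_kx),\qquad v_P(t)=E\,V_n(X,P,t).\tag{3.1}$$

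Here $V_n(x,P,t)$ is the optimal value after a first task of value $x$ is observed. Backward induction gives (3.1) for every $F$, since choosing the least minimizing index is a Borel decision rule. In particular, each target has a deterministic optimal policy, and $v_P$ is a distribution function that vanishes for $t<0$.

For the GM, let $h=\tau/m$. Let $\lfloor t\rfloor_h$ and $\lceil t\rceil_h$ denote $t$ rounded down and up to a multiple of $h$. Equations (4.1)–(4.3) of [1] amount to setting $v^m_P=v_P$ for $n\le1$ and, for $n\ge2$,

$$V_n^m(x,P,t)=\min_kv^m_{P-k}(\lfloor t\rfloor_h-p_kx),\qquad v_P^m(t)=E\,V_n^m(X,P,t).\tag{3.2}$$

These equations are used for all real $t$. This does not affect the values on $[0,\tau]$, because rewards are non-negative. The error of the GM is

$$e_m=\sup_{0\le t\le\tau}|v_P(t)-v_P^m(t)|.$$

Lemma 3.1 collects the properties of the GM that are needed later.

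**LEMMA 3.1:** *Let $n\ge2$. Then $v_P^m$ is non-decreasing, and*

$$v_P(t-(n-1)h)\le v_P^m(t)\le v_P(t).\tag{3.3}$$

*If a deterministic policy earns stage rewards $r_1,\dots,r_n$ with sum $R$, then*

$$v_P^m(t)\le\Pr\{R+D\le\lfloor t\rfloor_h\},\qquad\text{where } D=\sum_{j=1}^{n-2}(\lceil r_j\rceil_h-r_j).\tag{3.4}$$

PROOF: Monotonicity and (3.3) follow by induction from (3.1), (3.2), and $t-h<\lfloor t\rfloor_h\le t$. For $n=2$, $v_P^m(t)=v_P(\lfloor t\rfloor_h)$, which gives (3.4). For $n\ge3$, bound the minimum in (3.2) by the term that the policy selects. Then apply the induction hypothesis to the continuation of the policy, using $\lfloor\lfloor t\rfloor_h-r_1\rfloor_h=\lfloor t\rfloor_h-\lceil r_1\rceil_h$. ■

## 4. EXACT BOUNDS ON JUMPS AND INCREMENTS

Fix an integer $r\ge2$. Let $q_n$ be the probability mass function of a sum of $n$ independent variables uniform on $\{0,\dots,r-1\}$, and put $\kappa_{n,r}=\max_jq_n(j)$. As a convolution of log-concave sequences, $q_n$ is log-concave. Its support is $\{0,\dots,K\}$, where $K=n(r-1)$.

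Let $\Psi_n$ be the continuous distribution function with slope $q_n(j)$ on $(j,j+1)$. Let $\Psi_n^{-1}$ be the inverse of its restriction to $[0,K+1]$. For $\lambda>0$, define

$$\Delta_{n,\lambda}(z)=\Psi_n(z+1)-\lambda\Psi_n(z).$$

This function has slope $q_n(j+1)-\lambda q_n(j)$ on $(j,j+1)$. By log-concavity, it is non-decreasing up to a maximizer and non-increasing afterwards.

The induction below keeps track of both endpoints of an increment of $v_P$. For this purpose, define the closed convex set

$$\mathcal C_n=\{(a,b):0\le a\le b\le1,\ \ b-\lambda a\le\max_z\Delta_{n,\lambda}(z)\text{ for all }\lambda>0\}.$$

Taking $\lambda=1$ shows that $b-a\le\kappa_{n,r}$ on $\mathcal C_n$. Since $\Delta_{0,\lambda}(0)=1$, the set $\mathcal C_0$ contains every pair with $0\le a\le b\le1$. Lemma 4.1 shows that averaging $r$ non-overlapping intervals from $\mathcal C_n$ gives an interval in $\mathcal C_{n+1}$.

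**LEMMA 4.1:** *If $(a_i,b_i)\in\mathcal C_n$ for $1\le i\le r$, and $b_i\le a_{i+1}$ for $i<r$, then $\frac1r\sum_i(a_i,b_i)\in\mathcal C_{n+1}$.*

PROOF: Write $\Psi=\Psi_n$, $\alpha_i=\Psi^{-1}(a_i)$, and $\beta_i=\Psi^{-1}(b_i)$. First observe that $\beta_i\le\alpha_i+1$. This is clear if $\alpha_i\ge K$. Otherwise, put $j=\lfloor\alpha_i\rfloor$ and $\lambda=q_n(j+1)/q_n(j)$. Then $\alpha_i$ maximizes $\Delta_{n,\lambda}$, so

$$b_i\le\lambda a_i+\Delta_{n,\lambda}(\alpha_i)=\Psi(\alpha_i+1).$$

Now fix any $\lambda>0$. The next step is to find $z_1,\dots,z_r$ such that $z_{i+1}\ge z_i+1$ and

$$\sum_i(b_i-\lambda a_i)\le\sum_i\Delta_{n,\lambda}(z_i).\tag{4.1}$$

There are two cases.

- $\lambda\ge1$: Set $z_r=\beta_r-1$ and $z_i=\min\{\beta_i,z_{i+1}\}-1$ for $i<r$. Then $\Psi(z_i)\le a_i$ for all $i$, and $b_r=\Psi(z_r+1)$. For $i<r$,
$$b_i-\Psi(z_i+1)=(b_i-\Psi(z_{i+1}))^+\le a_{i+1}-\Psi(z_{i+1}).$$
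Summing gives $\sum_i(b_i-\Psi(z_i+1))\le\lambda\sum_i(a_i-\Psi(z_i))$, which is (4.1).

- $\lambda<1$: Set $z_1=\alpha_1$ and $z_i=\max\{\alpha_i,z_{i-1}+1\}$ for $i>1$. Then $\Psi(z_i+1)\ge b_i$ for all $i$, and $\Psi(z_1)=a_1$. For $i>1$,
$$\Psi(z_i)-a_i=(\Psi(z_{i-1}+1)-a_i)^+\le\Psi(z_{i-1}+1)-b_{i-1}.$$
Summing gives $\lambda\sum_i(\Psi(z_i)-a_i)\le\sum_i(\Psi(z_i+1)-b_i)$, which is again (4.1).

Let $z^*$ maximize $\Delta_{n,\lambda}$. The sequence $z_i-i$ is non-decreasing, and $z^*-i$ is decreasing. Hence the $r$ closed intervals with endpoints $z_i-i$ and $z^*-i$ meet pairwise, and so have a common point $z$. Each $z+i$ lies between $z_i$ and $z^*$. By unimodality,

$$\frac1r\sum_{i=1}^r\Delta_{n,\lambda}(z_i)\le\frac1r\sum_{i=1}^r\Delta_{n,\lambda}(z+i)=\Delta_{n+1,\lambda}(z+r).$$

The equality holds because $\Psi_{n+1}(y)=\frac1r\sum_{i=0}^{r-1}\Psi_n(y-i)$. Together with (4.1), this proves the lemma. ■

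Theorem 4.2 extends the classical bound to the optimal value function. As in [11], its proof writes the task distribution as a mixture of uniform distributions on $r$ separated points.

**THEOREM 4.2:** *For every worker vector $P$ and integer $r\ge2$, the following hold.*

*(i) If $\delta>0$ and $\Pr\{x<X\le x+\delta\}\le1/r$ for all $x$, then $v_P(t)-v_P(t-\delta p_n)\le\kappa_{n,r}$ for all $t$.*

*(ii) If $\Pr\{X=x\}\le1/r$ for all $x$, then $v_P(t)-v_P(t-)\le\kappa_{n,r}$ for all $t$.*

*Both bounds are attained by equal workers and tasks uniform on $\{\delta,2\delta,\dots,r\delta\}$.*

PROOF: Fix $p_*>0$, and consider worker vectors whose entries are all at least $p_*$. Put $v_P^-(t)=v_P(t-\delta p_*)$ in case (i) and $v^-_P(t)=v_P(t-)$ in case (ii). It suffices to prove that

$$(v_P^-(t),v_P(t))\in\mathcal C_n\quad\text{for all }t.\tag{4.2}$$

This holds for $n=0$. For the induction step, fix $t$ and define

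$$a(x)=\min_kv^-_{P-k}(t-p_kx),\qquad b(x)=\min_kv_{P-k}(t-p_kx).$$

By (3.1), with dominated convergence in case (ii), the pair in (4.2) equals $E(a(X),b(X))$. If $k$ attains the minimum defining $a(x)$, then $a(x)\le b(x)\le v_{P-k}(t-p_kx)$. The induction hypothesis therefore gives $(a(x),b(x))\in\mathcal C_{n-1}$.

Call $x<x'$ *separated* if $x'\ge x+\delta$ in case (i), with no further condition in case (ii). For separated points, $v_{P-k}(t-p_kx')\le v^-_{P-k}(t-p_kx)$ for every $k$. Hence $b(x')\le a(x)$.

Let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, let $U$ be uniform on $(0,1)$, and put

$$x_i=F^{-1}\Big(\frac{i-1+U}r\Big),\qquad i=1,\dots,r.$$

A uniformly chosen $x_i$ has distribution $F$. Consecutive points are almost surely separated, for the following reasons.

- In case (i), $F(x)<u$ implies $F(x+\delta)<u+1/r$. Thus $F^{-1}(u+1/r)\ge F^{-1}(u)+\delta$.
- In case (ii), $F^{-1}(u)=F^{-1}(u+1/r)=x$ forces $x$ to be an atom of mass $1/r$ with $F(x-)=u$. Only finitely many $u$ have this property.

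Lemma 4.1 now applies to the pairs $(a(x_i),b(x_i))$ in reverse order, so their average is in $\mathcal C_n$. Taking the expectation over $U$ gives (4.2).

With equal workers, every policy earns $p_n\sum_jX_j$, which gives the equality cases. ■

Corollary 4.3 gives the exact worst case of the persistent error noted in [1, Section 4].

**COROLLARY 4.3:** *Let $n\ge2$. If every atom of $X$ is at most $1/r$, then $\limsup_{m\to\infty}e_m\le\kappa_{n,r}$. There is such an instance with $e_m\ge\kappa_{n,r}$ for every $m$.*

PROOF: By (3.3), $\limsup e_m$ is at most the largest jump of $v_P$. For the example, take workers of value one, tasks uniform on $\{1,\dots,r\}$, and an irrational $\tau>nr$. A jump of size $\kappa_{n,r}$ occurs at a positive integer $t<\tau$, which is never a grid point. Hence $v^m_P(t)=v_P^m(\lfloor t\rfloor_h)\le v_P(t-)$. ■

From now on, $b_n$ denotes the maximum density of a sum of $n$ independent uniform variables on $[0,1]$. The local limit theorem gives $b_n\sim\sqrt{6/(\pi n)}$.

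**COROLLARY 4.4:** *For every $P$, $\Lambda(P,M)\le b_nM/p_n$, with equality when the workers are equal.*

PROOF: Applying Theorem 4.2(i) with $\delta=1/(rM)$ gives

$$v_P(t+z)-v_P(t)\le\lceil zrM/p_n\rceil\,\kappa_{n,r}\qquad(z>0).$$

It remains to check that $\limsup_{r\to\infty} r\kappa_{n,r}\le b_n$. For $n=1$, both sides equal one. For $n\ge2$,

$$|q_n(j+1)-q_n(j)|=\tfrac1r|q_{n-1}(j+1)-q_{n-1}(j+1-r)|\le r^{-2}.$$

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Splitting each $rU_i$ into its integer and fractional parts shows that the density of $\sum U_i$ at $y/r$ is $rE\,q_n(\lfloor y-U_2-\dots-U_n\rfloor)$. Taking $y$ to be a mode of $q_n$ gives $b_n\ge r\kappa_{n,r}-n/r$.

For equal workers, tasks uniform on $[0,1/M]$ attain the bound. ■

## 5. THE LIPSCHITZ CONSTANT FOR EACH WORKER VECTOR

This section proves (1.1). The difficulty in the upper bound is that one assignment can reduce $N(P)$ by an arbitrarily large factor. Lemma 5.1 balances this loss against the value of the worker used. Set $G_j=0$ for $j>n$. For integers $y\ge1$, define

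$$A(y)=G_1+\dots+G_y,\qquad g(y)=G_{y+1}^2,$$

and extend both functions to $[1,\infty)$ by linear interpolation.

**LEMMA 5.1:** *Let $n\ge2$ and $N(P)=1$. For every worker $k$ and every real $y\ge1$,*

$$1\le(1+g(y))\,N(P-k)+2A(y)\,p_k.\tag{5.1}$$

PROOF: The inequality is linear in $A(y)$ and $g(y)$, so assume that $y$ is an integer. The tail sums $G'_j$ of $P-k$ equal $G_j-p_k$ for $j\le k$ and $G_{j+1}$ for $j\ge k$. Since the workers are sorted,

$$G'_j=\max\{G_j-p_k,\ G_{j+1}\}\quad\text{for all }j\ge1.$$

Let $\widehat G$ be the sequence $G$ with its $(y+1)$th term deleted. Its squared Euclidean norm is $1-g(y)$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
N(P-k)\sqrt{1-g(y)}&\ge\sum_j\widehat G_jG'_j\\
&\ge\sum_{j\le y}G_j(G_j-p_k)+\sum_{j>y}G_{j+1}^2=1-g(y)-A(y)p_k.
\end{aligned}
$$

Now $g(y)\le1/2$, because $g(y)\le G_1^2$ and $g(y)+G_1^2\le1$. Divide by $1-g(y)$, and use $(1-g)^{-1/2}\le1+g$ for $0\le g\le1/2$. ■

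Theorem 5.2 bounds the derivative of $v_P$ by a concave function of $v_P$ itself. Carrying such a function through an induction is an idea familiar from Bobkov [3]. The integration by parts in the proof amounts to perturbing every task slightly, in the spirit of Chatterjee [6]. Here the perturbation depends on the workers that remain.

**THEOREM 5.2:** *Suppose that the tasks have a density $f\le M$, and let $J(w)=4+8w(1-w)$. For every $P$ and almost every $t$,*

$$v_P'(t)\le\frac{Mn}{N(P)}\,J(v_P(t)).\tag{5.2}$$

*In particular, $\Lambda(P,M)\le6Mn/N(P)$.*

PROOF: By Corollary 4.4, $v_P$ is Lipschitz for every non-empty $P$. Since $4\le J\le6$ on $[0,1]$, it suffices to prove (5.2). That inequality is invariant under rescaling the tasks or the workers, so take $M=1$ and $N(P)=1$. For $n=1$, $v_P=F$ and the claim holds. Let $n\ge2$, and assume (5.2) for all vectors of $n-1$ workers.

Put $w(t,x)=\min_kv_{P-k}(t-p_kx)$, a Lipschitz function on $\mathbb R^2$. For almost every $(t,x)$, $w$ is differentiable, and every $v_{P-k}$ is differentiable and satisfies (5.2) at $t-p_kx$. At such a point, let $k$ attain the minimum. The function $v_{P-k}(t-p_kx)-w(t,x)$ is non-negative and vanishes there, so its gradient is zero. Therefore

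$$w_t\ge0,\qquad -w_x=p_kw_t,\qquad N(P-k)\,w_t\le(n-1)J(w).$$

Multiplying (5.1) by $w_t$ gives, for every $y\ge1$,

$$w_t\le(n-1)(1+g(y))J(w)+2A(y)(-w_x).\tag{5.3}$$

The selected worker no longer appears in this inequality.

By Fubini's theorem and dominated convergence, for almost every $t$, (5.3) holds for almost every $x$ and $v_P'(t)=E\,w_t(t,X)$. Fix such a $t$. Put $W=w(t,X)$ and $v=EW=v_P(t)$, and let $\sigma^2$ be the variance of $W$. The variable $U=F(X)$ is uniform on $[0,1]$. Define

$$y(u)=1+6(n-1)\min\{u,1-u\},\qquad\theta(u)=A(y(u))-G_1,\qquad\gamma=1-G_1^2.$$

Then $\theta\ge0$ and $\theta(0)=\theta(1)=0$. Since $\int_1^\infty g\le\gamma$ and $\int_1^\infty(A')^2=\gamma$, a change of variables gives

$$E\,g(y(U))\le\frac{\gamma}{3(n-1)},\qquad E\,\theta'(U)^2\le12(n-1)\gamma.\tag{5.4}$$

Apply (5.3) with $y=y(F(x))$ and take expectations. Since $EJ(W)=J(v)-8\sigma^2$ and $J\le6$, the first term on the right contributes at most

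$$(n-1)J(v)-8(n-1)\sigma^2+2\gamma.\tag{5.5}$$

Since $f\le1$ and $-w_x\ge0$, the second term contributes at most

$$2\int_{\mathbb R}\big(G_1+\theta(F(x))\big)(-w_x)\,dx\le2G_1+2E[\theta'(U)W].$$

This uses $\int(-w_x)\,dx\le1$ and an integration by parts, whose boundary terms vanish because $\theta(0)=\theta(1)=0$. For the same reason, $E\theta'(U)=0$. Hence, by (5.4),

$$2E[\theta'(U)W]\le2\sigma\sqrt{12(n-1)\gamma}\le8(n-1)\sigma^2+\tfrac32\gamma.\tag{5.6}$$

The variance terms in (5.5) and (5.6) cancel, leaving

$$v_P'(t)\le(n-1)J(v)+\tfrac72(1-G_1^2)+2G_1\le(n-1)J(v)+\tfrac72+\tfrac27\le nJ(v).$$

This completes the induction. ■

For the lower bound, let the tasks be uniform on $[0,1]$. Let $R^*$ be the reward from matching the $i$th largest task with worker $i$. By the rearrangement inequality, no policy earns more than $R^*$. Lemma 5.3 shows that the policy of [7] comes close to $R^*$ on the scale $N(P)/n$. Its logarithmic loss per worker is related to known regret bounds for the multisecretary problem; see Bray [5].

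**LEMMA 5.3:** *Let the tasks be uniform on $[0,1]$, and put $s=N(P)/(n+1)$. Then $\operatorname{Var}R^*\le s^2$, and some deterministic policy has a reward $R^\circ$ with $E(R^*-R^\circ)\le1.3\,s$.*

PROOF: Let $Y_j=1-X_j$, with order statistics $Y_{(1)}\le\dots\le Y_{(n)}$. Then $R^*=G_1-\sum_ip_iY_{(i)}$ and $EY_{(i)}=i/(n+1)$. For $i\le j$,

$$\operatorname{Cov}(Y_{(i)},Y_{(j)})=\frac{i(n+1-j)}{(n+1)^2(n+2)}\le\frac i{(n+1)^2}.$$

This gives the variance bound.

Let $Y$ be uniform on $[0,1]$. Set $a_{0,n}=0$ and $a_{n+1,n}=1$ for $n\ge0$, and define

$$a_{i,n+1}=E\,\operatorname{median}(a_{i-1,n},Y,a_{i,n}),\qquad1\le i\le n+1.$$

These numbers are non-decreasing in $i$. When $n+1$ workers remain, the policy uses the $i$th best of them if the current $Y$ lies in $(a_{i-1,n},a_{i,n}]$. That worker moves to rank $i-1$ if $Y$ is below this interval, and keeps rank $i$ if $Y$ is above it. By induction, the expected $Y$-value received by the $i$th best of $n$ workers is $a_{i,n}$.

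Put $c_i=i+\sum_{j=1}^i1/j$, with $c_0=0$. The next step is to show that

$$a_{i,n}\le\frac{c_i}{n+1},\qquad0\le i\le n+1.\tag{5.7}$$

The cases $i=0$ and $i=n+1$ are immediate, and they cover $n=0$. For $i\ge1$,

$$(c_i-1)^2-c_{i-1}^2=\frac{2c_{i-1}}i+\frac1{i^2}\ge1,$$

so $c_{i-1}^2\le c_i^2-2c_i$.

Assume (5.7) for $n$. Fix $1\le i\le n+1$, and write $\ell=n+1$ and $c=c_i$. The required bound $a_{i,n+1}\le c/(\ell+1)$ is trivial if $c\ge\ell+1$. Suppose that $c<\ell+1$, so that $c_{i-1}<\ell$. For $0\le a\le b\le1$,

$$E\operatorname{median}(a,Y,b)=b-\tfrac12(b^2-a^2),$$

which is non-decreasing in $a$ and in $b$. Substituting $a=c_{i-1}/\ell$ and $b=\min\{c/\ell,1\}$ gives

$$a_{i,n+1}\le\frac{c(\ell-1)}{\ell^2}+\frac{((c-\ell)^+)^2}{2\ell^2}\le\frac{c(\ell-1)}{\ell^2}+\frac c{\ell^2(\ell+1)}=\frac c{\ell+1}.$$

The second inequality holds because $(c-\ell)^2/2\le1/2\le c/(\ell+1)$ when $\ell<c<\ell+1$. This proves (5.7). Finally, by the Cauchy–Schwarz inequality,

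$$E(R^*-R^\circ)=\sum_ip_i\Big(a_{i,n}-\frac i{n+1}\Big)\le\frac1{n+1}\sum_j\frac{G_j}j\le\frac\pi{\sqrt6}\,s<1.3\,s.\qquad■$$

**THEOREM 5.4:** *For every $P$, if the tasks are uniform on $[0,1/M]$, then the Lipschitz constant of $v_P$ is at least $M(n+1)/(10N(P))$. Consequently, (1.1) holds.*

PROOF: Rescale so that $M=1$, and let $\mu=ER^*$. Since $\Pr\{R^*\le t\}\le v_P(t)\le\Pr\{R^\circ\le t\}$, Lemma 5.3 gives

$$
\begin{aligned}
\int_{-\infty}^\mu v_P+\int_\mu^\infty(1-v_P)&\le E(\mu-R^\circ)^++E(R^*-\mu)^+\\
&\le E|R^*-\mu|+E(R^*-R^\circ)\le2.3\,s.
\end{aligned}\tag{5.8}
$$

If $v_P$ is $L$-Lipschitz, the left side is at least

$$\frac{v_P(\mu)^2+(1-v_P(\mu))^2}{2L}\ge\frac1{4L}.$$

Hence $L\ge1/(9.2\,s)\ge(n+1)/(10N(P))$. ■

## 6. THE ERROR OF THE GRID METHOD

The bound (3.3) charges a full cell for each of $n-1$ roundings. Theorem 6.1 shows that, on fine grids, at least half of the resulting error is always incurred.

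**THEOREM 6.1:** *Let $n\ge2$, and suppose that the tasks have a bounded density. Let $L_\tau$ be the Lipschitz constant of $v_P$ on $[0,\tau]$. Then*

$$\frac n2\,\tau L_\tau\le\liminf_{m\to\infty}m\,e_m\le\sup_m m\,e_m\le(n-1)\,\tau L_\tau.$$

PROOF: The upper bound follows from (3.3), since $v_P=0$ on $(-\infty,0]$.

For the lower bound, fix $t\in(0,\tau)$ at which $v_P$ is differentiable. Take a deterministic policy that is optimal for $t$, with stage rewards $r_j$ and total reward $R$. Let $\tilde p$ be the value of the last worker used, and put

$$Z=(t-r_1-\dots-r_{n-1})/\tilde p.$$

Both $\tilde p$ and $Z$ are functions of $X_1,\dots,X_{n-1}$. On each of the finitely many events that fix the order of the workers, $Z$ agrees with a non-constant affine function of these variables. Thus $Z$ has an absolutely continuous distribution, and $F$ is almost surely differentiable at $Z$. Put $\rho=F'(Z)/\tilde p$, a bounded random variable.

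Let $\xi_h$ be any Borel functions of $X_1,\dots,X_{n-1}$ with $|\xi_h|\le nh$. Since $F$ is Lipschitz, dominated convergence gives, as $h\to0$,

$$\Pr\{R\le t+\xi_h\}=E\,F(Z+\xi_h/\tilde p)=v_P(t)+E[\rho\,\xi_h]+o(h).\tag{6.1}$$

Taking $\xi_h=\pm h$ and using $\Pr\{R\le t\pm h\}\ge v_P(t\pm h)$ shows that $E\rho=v_P'(t)$.

Each $r_j$ equals one of $p_1X_j,\dots,p_nX_j$, so the finite measure $B\mapsto E[\rho\,I_{\{r_j\in B\}}]$ has an integrable density. The function $(\lceil y\rceil_h-y)/h$ is a bounded periodic function of $y/h$ with mean $1/2$. The Riemann–Lebesgue lemma for periodic functions therefore gives

$$E[\rho(\lceil r_j\rceil_h-r_j)]=\tfrac h2v'_P(t)+o(h).$$

Put $d=t-\lfloor t\rfloor_h$. Applying (3.4), and then (6.1) with $\xi_h=-d-D$, yields

$$v_P^m(t)\le v_P(t)-\Big(d+\frac{n-2}2h\Big)v_P'(t)+o(h).$$

The function $v_P^m$ is constant on $[t-d,t-d+h)\subset[0,\tau]$, and $v_P$ is continuous. Hence

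$$e_m\ge v_P(t-d+h)-v_P^m(t)\ge\frac n2\,h\,v_P'(t)+o(h).$$

Multiply by $m=\tau/h$, take the lower limit, and then take the supremum over $t$. ■

Theorem 6.2 gives the worst case for each worker vector. Its last part is not asymptotic.

**THEOREM 6.2:** *Let $n\ge3$ and $\tau\ge2G_1/M$. For every $P$, the following hold.*

*(i) For every density bounded by $M$ and every $m$, $\ e_m\le6n(n-1)M\tau/(mN(P))$.*

*(ii) For tasks uniform on $[0,1/M]$, $\ \liminf_m m\,e_m\ge n(n+1)M\tau/(20N(P))$.*

*(iii) If $m\le(n-2)(n+1)M\tau/(1000N(P))$, then $e_m>1/10$ for tasks uniform on some subinterval of $[0,2/M]$ of length $1/M$.*

PROOF: Parts (i) and (ii) follow from Theorems 5.2, 5.4, and 6.1. In (ii), $v_P=1$ on $[\tau,\infty)$, so $L_\tau$ is the full Lipschitz constant.

For (iii), rescale so that $M=1$. Put $s=N(P)/(n+1)$ and $\eta=(n-2)h$. The hypothesis says that $\eta\ge1000s$. For $\beta\in[0,1]$, let $X_j=\beta+U_j$, where the $U_j$ are independent and uniform on $[0,1]$. Apply the policy of Lemma 5.3 to the $U_j$, so that its assignments do not depend on $\beta$. Let $D\in[0,\eta]$ be its total rounding, as in (3.4).

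Fix a worker value $p$ and $u\in(0,1)$, and put $q=p/h$. As $\beta$ varies uniformly over $[0,1]$, the variable $y=q(u+\beta)$ is uniform on an interval of length $q$. The mean of $\lceil y\rceil-y$ is at least $1/4$ in both of the following cases.

- If $q\le1/2$, the mean is $1-q(u+1/2)\ge1/4$.
- If $q>1/2$, write $q=j+z$ with $j$ an integer and $0\le z<1$. The integral of $\lceil y\rceil-y$ over the interval is at least $j/2+z^2/2\ge q/4$.

By Fubini's theorem, some $\beta$ satisfies $ED\ge\eta/4$. Fix this $\beta$. Since $D\le\eta$,

$$\Pr\{D>125s\}\ge\Pr\{D>\eta/8\}\ge1/7.$$

The shift by $\beta$ adds $\beta G_1$ to each of $R^*$, $R^\circ$, and $\mu=ER^*$, so Lemma 5.3 and (5.8) still apply. Let $t=\mu+60s$. Chebyshev's inequality gives

$$v_P(t)\ge\Pr\{R^*\le t\}\ge1-1/3600.$$

By (3.4), (5.8), and Markov's inequality,

$$1-v_P^m(t)\ge\Pr\{D>125s\}-\Pr\{R^\circ<\mu-65s\}\ge\frac17-\frac{2.3}{65}.$$

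Thus $v_P(t)-v_P^m(t)>1/10$. If $t>\tau$, the difference at $\tau$ is at least as large, because $v_P(\tau)=1$ and $v^m_P$ is non-decreasing. ■

Theorem 5.4 and Proposition 5.7 of [1] concern $V_n(x,P,t)$, uniformly in the first task $x$. Corollary 6.3 shows that the answer in that form is obtained by deleting the best worker.

**COROLLARY 6.3:** *Let $n\ge3$, $\tau\ge G_1/M$, and $P'=(p_2,\dots,p_n)$. Let $C$ and $C'$ be the least constants such that $V_n(x,P,\cdot)$ is $C$-Lipschitz on $[0,\tau]$ and*

$$\sup_{0\le t\le\tau}|V_n(x,P,t)-V_n^m(x,P,t)|\le C'/m,$$

*for all densities bounded by $M$, all $x$ in their support, and all $m$. Then*

$$\frac{nM}{10N(P')}\le C\le\frac{6(n-1)M}{N(P')},\qquad\frac{n(n-1)M\tau}{20N(P')}\le C'\le\frac{6(n-1)^2M\tau}{N(P')}.$$

*Moreover, $C\le b_{n-1}M/p_n$, with equality for equal workers.*

PROOF: For every $k$, $N(P-k)\ge N(P')$. The upper bounds on $C$ now follow from (3.1), Theorem 5.2, and Corollary 4.4. By (3.2) and (3.3),

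$$V_n(x,P,t-(n-1)h)\le V_n^m(x,P,t)\le V_n(x,P,t),$$

which gives the upper bound on $C'$.

For the lower bounds, take tasks uniform on $[0,1/M]$ and $x=1/M$. Suppose that a policy gives $x$ to worker $k>1$ and later gives a task $X'$ to worker $1$. Exchanging the roles of these two workers adds $(p_1-p_k)(x-X')\ge0$ to the reward. Hence

$$V_n(x,P,t)=v_{P'}(t-p_1x),\qquad\text{while}\qquad V_n^m(x,P,t)\le v_{P'}^m(t-p_1x).$$

As $t$ ranges over $[0,\tau]$, the argument $t-p_1x$ covers $[0,G_2/M]$. To the right of this interval, $v_{P'}=1$ and $v_{P'}-v_{P'}^m$ is non-increasing. Theorems 5.4 and 6.1, applied to $P'$, therefore give the lower bounds. For equal workers, $v_{P'}$ has Lipschitz constant $b_{n-1}M/p_n$. ■

## 7. CONCLUSION

For task densities bounded by $M$, the worst-case sensitivity of the optimal threshold probability to its target is of order $Mn/N(P)$ for every worker vector. When only $n$, $M$, and $p_n$ are specified, the best constant is exactly $b_nM/p_n$. When all atoms are at most $1/r$, the largest possible jump is exactly $\kappa_{n,r}$. These bounds also determine the worst-case error constant of the GM up to an absolute factor.

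Two questions remain open. First, the constants in (1.1) have not been optimized. Uniform tasks give the largest Lipschitz constant when the workers are equal, and come within an absolute factor of it for every $P$. Whether they are exactly extremal for every $P$ is not settled here. Second, the lower bounds of Section 6 concern the uniform grid and step interpolation analyzed in [1]. They do not cover higher-order interpolation, or breakpoints chosen separately for each state in the manner of Halman et al. [10].
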